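# THE PRICE OF LOOK-AHEAD: NEAR-TIGHT MONOTONE LOWER BOUNDS FOR CONSTRAINED DECODING WITH LL(1) GRAMMARS

Claude

*Autonomous unpublished manuscript*

## Abstract

CTRL-CFG steers a language model towards an LL(1) grammar by looking $k$ tokens ahead under a hidden Markov model (HMM) with $h$ states. For a fixed grammar, scoring $n$ tokens costs it $O(nk^2h^2+k^2h^3)$ additions and multiplications. We prove that no monotone arithmetic circuit improves any of these exponents, provided $h$ is at least a small power of $n$ and $k$ is at least polylogarithmic. The bound is unconditional, holds for the language of two kinds of balanced brackets, and allows approximation within any finite factor. In the same model, decoding without a window requires essentially cubic work in $n$. For growing grammars, the standard marginalization algorithm has optimal exponents in length, states and grammar size simultaneously. Subtraction saves almost a factor $k$ in the per-token operation count. Under the Strong Exponential Time Hypothesis, no algorithm polynomial in $h$ saves a further power of $k$.

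## 1 Introduction

A language model can be guided towards a grammar by weighting each candidate token with the probability that a grammatical continuation follows it. Zhang et al. (2024) estimate this probability with an HMM for regular constraints. For context-free constraints, the standard dynamic programs take time cubic in the sequence length $n$. Anonymous (2026) therefore proposed CTRL-CFG, which checks only the next $k$ tokens. On an LL(1) grammar with rules $\mathcal R$ and an HMM with $h$ states, its cost is

$$O\big(nk^2h^2|\mathcal R|+k^2h^3|\mathcal R|\big).\tag{1}$$

The hardness results in this line of work concern ambiguous grammars or ambiguous prefixes. They do not explain the cubic cost that motivates the window, or the factor $k^2$ that keeps the window short. There is also reason to hope for better. The decoder repeatedly convolves with the same few sequences, all generated by a small grammar and a time-invariant HMM. A better dynamic program might factor these sequences, or share work between tokens.

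**We show that, in the worst case, such savings are impossible for circuits that only add and multiply nonnegative numbers.** This monotone model covers chart recursions, their backward passes, and probabilistic circuits. We match each of the following upper bounds up to an arbitrarily small power of the instance size.

| Task | Grammar | Monotone cost | Result |
|---|---|---|---|
| One exact marginal | LL(1), $g$ rules | $n^2h^3g$ | Theorem 1 |
| Decoding without a window | two bracket types | $n^3h^2+n^2h^3$ | Theorem 2 |
| Decoding with window $k$ | two bracket types | $nk^2h^2+k^2h^3$ | Theorem 3 |

The first row needs $g$ to be at least a small power of the instance size. The other two need the same of $h$, and an at least polylogarithmic look-ahead. Section 4.2 gives a conditional lower bound for unrestricted algorithms.

The main obstacle is the shortage of variables. Classical monotone bounds for convolution give each entry its own variable, whereas our cubic bound holds for HMMs with only $n^{0.01}$ parameters. We overcome this by showing that a circuit must either remember many labels of a derivation tree at once, or enumerate two independent lengths.

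## 2 Preliminaries

**Notation.** We write $[B]=\{0,\dots,B-1\}$ and $x_{i:j}=x_i\cdots x_{j-1}$. A grammar $G$ has language $\mathsf L(G)$, whose words end in $\mathsf{eos}$, and $\mathsf{PL}(G)$ is the set of prefixes of these words. Rules are counted after binarization. Our fixed grammar is the LL(1) grammar $G_{\rm Dyck}$:

$$S\to A\,\mathsf{eos},\qquad A\to\epsilon\ \mid\ \texttt{(}\,A\,\texttt{)}\,A\ \mid\ \texttt{[}\,A\,\texttt{]}\,A .$$

**Hidden Markov models.** The parameters of an HMM $p$ are its initial distribution and its time-invariant transition and emission probabilities. The *filter* $q_t$ is the distribution, given $x_{0:t}$, of the state that emits $x_t$.

**Definition 1 (Scores).** *The window score and the exact score of token $a$ at time $t$ are*

$$s_t(a)=p\big(x_t=a,\ x_{0:t+k}\in\mathsf{PL}(G)\mid x_{0:t}\big),\qquad s^*_t(a)=p\big(x_t=a,\ x_{0:n}\in\mathsf L(G)\mid x_{0:t}\big).$$

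*The scores along a string $x$ are those for all tokens $a$ and all $t\le|x|$.*

CTRL-CFG computes the window scores in its Algorithm 4, and then normalizes each with one division.

**Definition 2 (Monotone circuit).** *A monotone circuit consists of binary sum and product gates over variables and nonnegative constants. For decoding along $x$, its variables are the HMM parameters and the entries of $q_0,\dots,q_{|x|}$. It approximates a list of probabilities if, for some finite $\kappa$, each output is within a factor $\kappa$ of its target on every $h$-state HMM with positive parameters.*

Both the circuit and $\kappa$ may depend on $G,n,k,h$ and all of $x$. The circuit thus knows future tokens and gets the filters for free. By continuity, its guarantee extends to every HMM that gives $x$ positive probability.

## 3 Lower Bounds for Exact Marginalization

For an unambiguous grammar, the recursion of Marzouk & de la Higuera (2022) is a monotone circuit of size $O(n^2h^3|\mathcal R|)$ for $p(x_{0:n}\in\mathsf L(G))$. All three exponents are needed together, already for LL(1) grammars. Proofs are in Appendix C.

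**Theorem 1 (One marginal).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$, $h\ge1$ and $g\ge M^\eta$, where $M=nhg$. There is an LL(1) grammar $G$ with at most $g$ rules such that every monotone circuit approximating $p(x_{0:n}\in\mathsf L(G))$ has at least $n^2h^3g/M^\eta$ product gates. The same holds for $p(x_{0:n}\in\mathsf{PL}(G))$.*

Decoding needs a new marginal at each token. On $G_{\rm Dyck}$, caching one vector per length on each stack suffix costs $O(n^2h^2)$ per push. This yields all exact scores with $O(n^3h^2+n^2h^3)$ gates. Essentially no further work can be shared.

**Theorem 2 (Exact decoding).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $M=nh\ge C$ and $h\ge M^\eta$, and let $n\ge C\log^2M$ be odd. There is a string $x$ of at most $n/2$ opening brackets such that every monotone circuit approximating the exact scores of $G_{\rm Dyck}$ along $x$ has at least*

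$$(n^3h^2+n^2h^3)/M^\eta$$

*product gates. This remains true if the scores ask for a word of at most $n$ tokens.*

The parity condition only reflects that every word of $G_{\rm Dyck}$ has odd length.

## 4 Lower Bounds for Bounded Look-Ahead

Our main result matches Equation 1 on a fixed grammar.

**Theorem 3 (Window decoding).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $M=nh\ge C$, $h\ge M^\eta$ and $C\log^2M\le k\le n/2$. There is a string $x$ of at most $n/2$ opening brackets such that every monotone circuit approximating the window scores of $G_{\rm Dyck}$ along $x$ has at least*

$$(nk^2h^2+k^2h^3)/M^\eta$$

*product gates.*

When $k$ and $h$ are polynomially related, $n$ may be an arbitrarily large polynomial in them. Hence no polynomial amount of monotone precomputation lowers the exponents of the per-token cost $k^2h^2$.

For growing grammars and $n\le h$, the second term of Equation 1 dominates. Theorem 1 at length $k$ then matches the whole bound, including $|\mathcal R|$, because $\sum_a s_0(a)=p(x_{0:k}\in\mathsf{PL}(G))$.

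For exact evaluation, almost every HMM is hard.

**Corollary 1 (Generic HMMs).** *The bounds of Theorems 1–3 also hold for monotone circuits with rational constants that are exact on a single HMM whose free parameters are algebraically independent over $\mathbb Q$.*

So an exact monotone algorithm does not escape the bounds by choosing its operations after inspecting the HMM.

### 4.1 Forest polynomials with a length constraint

All three theorems follow from one family of polynomials.

**The forest.** Fix an integer $D\ge5$ and put $T=2D+1$. Take $T$ complete ternary trees of height $d$, where $d$ is a constant depending only on $D$ (Appendix A). Number the vertices $1,\dots,m$ in preorder, and let $e(p)$ be the depth of vertex $p$ modulo $D$.

The remaining parameters are a prime $B>T$, an integer $H\ge1$, a power $K=B^r$ with $0\le r\le D$, and a set $\mathcal J\subseteq[B]^D$ of $J\ge1$ *tags*.

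**Assignments.** An assignment $\omega$ consists of:

- a *label* in $[B]$ on every edge;
- a *digit* $v_p\in[B]$ at every vertex $p$;
- *states* $z_1,\dots,z_m\in[H]$, with $z_0=0$;
- a tag $\tau\in\mathcal J$.

Vertex $p$ has *length* $\lambda_p=v_pB^{e(p)}$ if $e(p)<r$, and $\lambda_p=0$ otherwise. For a vertex set $P$, let $\sigma(P)=\sum_{p\in P}\lambda_p$, and write $\sigma$ for the total length. Let $\sigma^*$ be a most likely value of $\sigma$ under uniform digits. Since $0\le\sigma\le m(K-1)$,

$$\Pr[\sigma=\sigma^*]\ge\frac1{mK}.\tag{2}$$

Let $\Omega$ be the set of assignments with $\sigma=\sigma^*$.

**Instances.** Choose $N\le B^D$ distinct polynomials $\varphi_1,\dots,\varphi_N$ of degree less than $D$ over $\mathbb F_B$. Instance $i$ gives all vertices of the $j$th tree the *color* $\varphi_i(j)$. The colors of any $D$ trees therefore determine $i$.

The *type* $\rho_p(i,\omega)$ records $p$, its color, its digit, the labels of its incident edges, and $\tau_{e(p)}$. There are at most $mB^7$ types. With one variable $y_{\rho,z,z'}$ for each type and pair of states, define

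$$F_i(y)=\sum_{\omega\in\Omega}\ \prod_{p=1}^m y_{\rho_p(i,\omega),\,z_{p-1},\,z_p}.$$

**Theorem 4.** *A monotone circuit whose outputs have the same monomials as $F_1,\dots,F_N$ has at least $\min\{B^D,\ JK^2H^2\max(N,H)/m\}$ product gates.*

To see why, consider how a circuit assembles one monomial. If it adds only a few vertices at a time, it must at some point cut $D$ edges and remember their labels. Otherwise it multiplies two large pieces while a third is still missing. That gate is tied to two independent lengths, two states, the tag, and either the instance or a third state.

Appendix B turns these polynomials into scores. The prefix writes the colors of an instance on the stack using $O(\log^2M)$ brackets. The HMM then expands the forest, and the end of the window enforces $\sigma=\sigma^*$. With $B$ a small power of $M$, this gives $N\approx n$, $K\approx k$ and $H\approx h$.

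### 4.2 Allowing subtraction

A stack push in CTRL-CFG multiplies an $h\times h$ matrix of polynomials by a vector of polynomials, truncated at degree $k$. The fast Fourier transform does this in $O(h^2k\log k)$ arithmetic operations. On $G_{\rm Dyck}$ the total becomes $O(nkh^2\log k+k^2h^3)$, so Theorem 3 does need monotonicity. The remaining factor $k$ is conditionally necessary for all algorithms.

**Theorem 5.** *Assume the Strong Exponential Time Hypothesis (SETH), and fix $\alpha\in(0,1]$ and $\eta>0$. Given an HMM with $O(\log n)$-bit rational parameters and a prefix $x$ of $G_{\rm Dyck}$ with $|x|\le n$, no algorithm approximates the window scores along $x$ within a factor 2 in time $nk^{1-\eta}h^{O(1)}$, even for $k=n^{\alpha+o(1)}$. No algorithm does so for the exact scores in time $n^{2-\eta}h^{O(1)}$.*

Here the outputs are floating-point numbers, so their size is not the obstacle.

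## 5 Related Work

**HMM-guided decoding.** The upper bounds we match come from Marzouk & de la Higuera (2022) and from the stack cache of Anonymous (2026). Both papers also prove hardness results, for grammars outside LL(1). Scribner et al. (2026) give a polynomial-time recursion for deterministic pushdown automata. Amarilli et al. (2025) study which languages admit tractable membership probabilities. Pachet & Roy (2026) prove hardness of conditioning general autoregressive models, and Alpay & Senturk (2026) bound the cost of decoding engines through the parse structures they produce. We know of no earlier lower bound matching the polynomial cost of HMM-guided decoding.

**Monotone lower bounds.** Bounding how many monomials one gate can serve goes back to Schnorr (1976) and Jerrum & Snir (1982). Passing to lowest-order terms is their standard companion; see Jukna (2015). Hrubeš & Yehudayoff (2016) use labeled trees to separate monotone circuits from branching programs.

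Closest to our proof, Komarath et al. (2020) show that treewidth and pathwidth determine the monotone circuit and branching-program complexity of homomorphism polynomials. We use the same exchange of parse subtrees. Their theorem does not give our bounds, since labeled forests alone have small circuits. Our addition is the length constraint, together with Lemma 2. These turn the large *pathwidth* of a forest into a lower bound for *circuits*, and make that bound add up over instances that share their variables.

**Conditional lower bounds.** Matrix-multiplication and clique barriers are known for general parsing (Lee, 2002; Abboud et al., 2015) and for Dyck reachability (Chatterjee et al., 2018). Theorem 5 rests on the Direct-OR theorem of Abboud et al. (2019). Encoding derivations by brackets is classical (Chomsky & Schützenberger, 1963).

## 6 Limitations

Our bounds concern worst-case prefixes and have very large constants. They say nothing about a window such as $k=8$, and Theorems 2 and 3 do not cover a fixed HMM. The monotone model excludes internal divisions, as well as approximate methods that branch on numerical values, such as pruning. The Fourier bound counts exact arithmetic operations, whereas Theorem 5 concerns running time. We do not determine the best dependence on $|\mathcal R|$ when $n\gg h$, or the best memory use.

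## 7 Conclusion

For growing surrogates, both the cubic cost of exact decoding and the quadratic cost of a window are inherent to monotone circuits, already on balanced brackets. Improving the worst-case exponents of CTRL-CFG in $n$, $k$ or $h$ requires leaving this model or restricting the surrogate. Under SETH, even an unrestricted algorithm that is polynomial in $h$ pays almost linearly per token for the length of its window.

## A Forest Decompositions

Define

$$f(b)=2D\cdot3^{D+4b+1},\qquad b_1=D\cdot3^{D+1},\qquad b_2=f(b_1)+1.$$

Let $d$ be the least integer with $3^d>3f(b_2)+2$. In particular, $d>D+4b_2$.

For a vertex set $P$, let $\partial P$ be the set of edges with exactly one end in $P$. A *$j$-bush* consists of a vertex at distance $j$ from the leaves below it, together with all its descendants. Call $P$ *wide* if $|\partial P|\ge D$, and *long* if it contains a $D$-bush.

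**Lemma 1.**

*(a) A set that is neither wide nor long has at most $b_1$ vertices.*

*(b) Let $P_0\subseteq\dots\subseteq P_s$ be non-wide sets, where each step adds at most $b\le b_2$ vertices. Then $|P_s\setminus P_0|\le f(b)$.*

*Proof.* Suppose $Q$ contains no $j$-bush, where $j\le d$, and let $\ell$ be the number of forest leaves in $Q$. Each $j$-bush meeting $Q$ contains an edge of $\partial Q$, so $\ell\le3^j|\partial Q|$. Each non-leaf in $Q$ has three child edges. Each such edge lies in $\partial Q$ or leads to its own vertex of $Q$, so $3(|Q|-\ell)\le|Q|+|\partial Q|$. Together these give

$$|Q|\le3^{j+1}|\partial Q|.\tag{3}$$

Taking $j=D$ proves (a).

For (b) we use a standard cutwidth bound (cf. Lengauer, 1982): every ordering of a $j$-bush has an initial segment that cuts at least $j$ of its edges. This is clear for $j=1$. For $j\ge2$, induction gives times $t_1\le t_2\le t_3$ at which the three child bushes, suitably numbered, have at least $j-1$ cut edges. At time $t_2$, the first has a vertex inside the segment and the third has a vertex outside. The path between these vertices avoids the second child bush and contains one more cut edge.

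Now order $Q=P_s\setminus P_0$ consistently with the chain, and add its vertices to $P_0$ one at a time. Degrees are at most 4, so every intermediate set has fewer than $D+4b$ boundary edges. Thus $Q$ contains no $(D+4b)$-bush. Since $\partial Q\subseteq\partial P_0\cup\partial P_s$, Equation 3 gives $|Q|\le f(b)$. □

A *decomposition* is a binary tree whose leaves are the $m$ forest vertices. We identify each node with the set of leaves below it. A node is a *fork* if its two children and its complement are all long.

**Lemma 2.** *A decomposition with no wide node has (a) a fork meeting at least $D$ trees of the forest, and (b) a fork containing neither vertex $1$ nor vertex $m$.*

*Proof.* We first claim that every node $P$ with $b_2<|P|<m-b_1$ contains a fork of size at least $|P|-f(b_1)$. Start at $P$. While the current node has a child that is not long, move to its other child. By Lemma 1(a), each move discards at most $b_1$ vertices. By Lemma 1(b), at most $f(b_1)$ are discarded in total. The final node thus has at least two vertices, and both its children are long. Its complement is not wide and has more than $b_1$ vertices, so it is long too. This proves the claim.

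(a) Let $m_0=m/T\ge3^d$ be the size of one tree. Take a minimal node with more than $Dm_0+f(b_1)$ vertices. Its size is at most $2Dm_0+2f(b_1)<m-b_1$. The claim gives a fork with more than $Dm_0$ vertices, which meets at least $D$ trees.

(b) Suppose every node avoiding $1$ and $m$ has at most $b_2$ vertices. Let $P$ be the lowest node containing both. Consider the paths from leaves $1$ and $m$ to the two children of $P$, and the path from $P$ to the root. Each step on these three paths adds a node avoiding $1$ and $m$. Lemma 1(b) gives $m\le2+3f(b_2)$, contradicting the choice of $d$.

Hence some node avoiding $1$ and $m$ has more than $b_2$ vertices. A minimal one has at most $2b_2<m-b_1$ vertices, and the claim applies to it. □

## B Constructions

### B.1 Lowest-order terms

The *leading coefficient* of a nonzero polynomial in $\delta$ will mean the coefficient of its lowest power of $\delta$. That power is its *order*.

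**Lemma 3.** *Suppose a monotone circuit approximates probabilities $P_1,\dots,P_N$. Consider HMMs indexed by $(\delta,y)$ that, for each positive $y$ and all small enough $\delta>0$, are valid and give $x$ positive probability. Assume that:*

1. *each circuit input is zero, or is a polynomial in $(\delta,y)$ whose leading coefficient is a positive constant or a variable of $y$;*
2. *each $P_i$ is a polynomial in $(\delta,y)$ whose leading coefficient is a positive multiple of $F_i(y)$.*

*Then the circuit obeys the bound of Theorem 4.*

*Proof.* Remove gates that become zero, and replace every other gate by its leading coefficient. By induction these are nonzero polynomials with nonnegative coefficients, so nothing cancels. A product stays a product. A sum stays a sum or becomes one of its arguments. We obtain a monotone circuit in $y$ with no additional product gates.

Let $\tilde F_i$ be its $i$th output. Letting $\delta\to0$ in the approximation guarantee shows that the orders agree, and that $\tilde F_i/F_i$ lies between two positive constants for all positive $y$. Substitute $y_j=\exp(tw_j)$ and let $t\to\infty$. Every linear function $w$ then has the same maximum on the exponent vectors of $\tilde F_i$ as on those of $F_i$. So the two sets of exponent vectors have the same convex hull.

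The exponent vectors of $F_i$ are 0/1 vectors. They are therefore all vertices of this hull, and they are its only integer points. Thus $\tilde F_i$ and $F_i$ have the same monomials. □

### B.2 Parameters

Given $\eta$ and $M$, put $D=\lceil160/\eta\rceil$ and choose a prime $B$ between $M^{\eta/40}/2$ and $M^{\eta/40}$. Set

$$H=\max\{1,\lfloor h/B^8\rfloor\}\ \ge\ h/(2B^8).$$

The numbers $D$, $T$ and $m$ depend only on $\eta$, as do all implied constants. Taking $C$ large makes $M$ large. We may thus assume that $B$ exceeds any fixed power of $\log M$ and that $B^D\ge2M^3$. In particular, $B^D$ exceeds the values of $N,J,K$ below and every bound we have to prove.

### B.3 Stack rules

We use rewriting rules without terminals. To *erase* a string is to rewrite its leftmost symbol repeatedly until nothing remains.

**Padding rules.** Let $E_0$ be the empty string, and for $\ell\ge1$ let

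$$E_\ell\to E_{\lfloor(\ell-1)/2\rfloor}\,E_{\lceil(\ell-1)/2\rceil}.$$

Erasing $E_\ell$ takes exactly $\ell$ steps. It involves $O(\log(\ell+1))$ distinct symbols, because each level of the recursion has at most two indices, which are consecutive. Our constructions for Theorems 1–3 start from $O(B)$ indices of size $O(n)$, so they need $O(B\log M)$ padding rules.

**Vertex rules.** There is a symbol $X^\tau_{p,c,u}$ for each tag $\tau$, vertex $p$, color $c$ and parent-edge label $u$, with $u=0$ at roots. If $p$ has children $p_1,p_2,p_3$, each choice of a digit $v_p$ and labels $u_1,u_2,u_3$ gives a rule

$$X^\tau_{p,c,u}\to E_{\lambda_p}\,X^\tau_{p_1,c,u_1}\,X^\tau_{p_2,c,u_2}\,X^\tau_{p_3,c,u_3}.$$

At leaves the child symbols are omitted. Different choices count as different rules, and each rule determines a type $\rho$.

Let $\xi_i^\tau$ be the string of the $T$ root symbols with the colors of instance $i$. The ways to erase $\xi_i^\tau$ correspond bijectively to the choices of labels and digits. Each applies its vertex rules in the order $1,\dots,m$ and takes $m+\sigma$ steps.

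### B.4 The bracket HMM

This construction serves Theorems 2 and 3. For Theorem 2, read $k=n$. We use a single tag and omit it from the notation.

**Stack words.** Let $L$ be the least integer such that $2^L\ge n$ and $5$ divides $T+L+1$. For numbers $\pi_i\in[2^L]$ chosen later, define

$$\beta_i=\xi_i\,Y_0\cdots Y_{L-1}\,\#.$$

Here $Y_j=E_{1+2^j}$ if bit $j$ of $\pi_i$ is set, and $Y_j=E_1$ otherwise. The symbol $\#$ has no rule. Erasing everything before it takes $m+\sigma+L+\pi_i$ steps.

**The prefix.** Give each symbol a distinct code of $w$ opening brackets, where $w=O(\log M)$ is even. To *push* a string, emit the codes of its symbols from right to left. To *pop* a symbol, emit the $w$ brackets that close its code. Put $\Lambda=5w$. Pushing $\beta_i$ takes $I=w(T+L+1)=O(\log^2M)$ tokens, and $\Lambda$ divides $I$.

Let $N=\lfloor n/(4I)\rfloor$. The prefix $x$ is one opening bracket followed by the pushes of $\beta_1,\dots,\beta_N$, so $|x|\le n/2$. At time $t_i=1+iI$, the string $\beta_i$ is on top of the stack.

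Let $K$ be the largest power of $B$ with

$$\Lambda(mK+L+3)\le k/2.\tag{4}$$

It exists because $k\ge C\log^2M$. Maximality gives $K\ge k/B^2$, and we also have $N\ge n/B$. Therefore

$$\frac{K^2H^2\max(N,H)}m\ \ge\ \frac{nk^2h^2+k^2h^3}{16mB^{28}}\ \ge\ \frac{nk^2h^2+k^2h^3}{M^\eta}.\tag{5}$$

**States.** Every state emits one fixed token.

- Two *idle* states emit the two opening brackets.
- For each rule $\rho$ and each $z\in[H]$, the *block* $(\rho,z)$ is a chain of $\Lambda$ states. It pops the left side of $\rho$, pushes the right side, and fills its remaining positions with copies of `()`.
- The *end chain* has $w+\theta$ states, for some $\theta\in[\Lambda]$ chosen later. It pops $\#$ and then emits the first $\theta$ tokens of `()()…`.
- An absorbing *sink* emits $\mathsf{eos}$.

This uses $O(B^7H\log M)$ states, which is less than $h$ because $B^8H\le h$. The unused states are unreachable and have constant parameters.

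**Transitions.**

- The initial distribution and both idle rows give probability $1/3$ to each idle state. They spread the last third evenly over the first states of the blocks $(\rho,0)$.
- Each step within a block or within the end chain has probability $\delta^2$.
- For a vertex rule $\rho$, block $(\rho,z)$ continues to every block $(\rho',z')$ with probability $\delta^2y_{\rho,z,z'}$.
- For a padding rule $\rho$, block $(\rho,z)$ continues to every block $(\rho',z)$, and to the end chain, with probability $\delta^2$ each.
- All remaining probability goes to the sink.

Blocks begin with a closing bracket, so only idle states can emit $x$. Hence $x$ has positive probability, and every filter along it equals the constant idle row. Transitions to the sink have leading coefficient 1. Condition 1 of Lemma 3 therefore holds.

**Legal paths.** Let $a_i$ be the bracket that closes the last token of $x_{0:t_i}$. A state path of positive probability starting at time $t_i$ is *legal* if it emits $a_i$ first and keeps the string in $\mathsf{PL}(G_{\rm Dyck})$. Such a path starts in a block $(\rho,0)$ and never visits an idle state.

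All codes have the same length. So a complete block is legal exactly when the left side of its rule is on top of the stack, and the end chain is legal exactly when $\#$ is on top. This proves the following fact.

> **(★)** The legal paths that stop at the last state of the end chain correspond bijectively to all assignments $\omega$, with no restriction on $\sigma$. The path of $\omega$ has $\Lambda(m+\sigma+L+\pi_i)+w+\theta$ states. Its probability is a fixed positive constant, times a power of $\delta$, times $\prod_p y_{\rho_p(i,\omega),z_{p-1},z_p}$.

## C Proofs

### C.1 Proof of Theorem 4

*Proof.* For each instance $i$ and each $\omega\in\Omega$, fix a *parse tree* of the corresponding monomial. It is obtained by unfolding the circuit from output $i$, keeping one argument of each sum and both arguments of each product. Its leaves are positive constants and one variable for each forest vertex. Deleting constant subtrees and suppressing unary nodes gives a decomposition whose inner nodes are product gates.

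**What a gate determines.** For every nonzero gate $\gamma$, fix one monomial $\mu_\gamma$ of its polynomial. Suppose $\gamma$ occurs in the parse tree of $(i,\omega)$ with vertex set $P$ below it. Replace that subtree by a parse tree of $\mu_\gamma$. Nothing cancels in a monotone circuit, so the result is a monomial of $F_i$. It belongs to some $\omega'\in\Omega$ that gives the same variables as $\omega$ outside $P$. Consequently $\mu_\gamma$ determines:

1. the set $P$ and the colors of instance $i$ on $P$;
2. every label, state and tag coordinate of $\omega$ that is recorded both by a vertex in $P$ and by a vertex outside $P$;
3. the length $\sigma(P)$ under $\omega$, because $\omega$ and $\omega'$ have the same total length and the same lengths outside $P$.

In particular, whether a product gate is wide, or is a fork of either kind in Lemma 2, depends only on the gate.

Now draw $i$ and $\omega\in\Omega$ uniformly. The instance, the tag, the individual labels, the states $z_1,\dots,z_m$ and the digit vector are mutually independent. We bound the probability that a given gate occurs in the parse tree.

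**Wide gates.** A wide gate determines at least $D$ labels, so it occurs with probability at most $B^{-D}$. Since $D\ge5$, a single vertex is never wide, and wide nodes are product gates.

**Forks.** Let a fork have children $P_1,P_2$ and complement $P_0$. Apply items 1–3 to the gate and to its two arguments.

The three lengths $\sigma(P_0),\sigma(P_1),\sigma(P_2)$ are determined. Each part contains a downward path of $D$ vertices, on which $e(p)$ takes every value once. Under unconditioned uniform digits, the lengths on this path sum to a uniform element of $[K]$. So the three lengths are independent, and each takes any given value with probability at most $1/K$. By Equation 2, after conditioning they take the determined values with probability at most $K^{-3}\cdot mK=m/K^2$.

Each part records every coordinate of the tag, so the tag is determined. This contributes a factor $1/J$.

Whenever $p$ and $p+1$ lie in different parts, $z_p$ is determined. All three parts are nonempty, so this happens for at least two values of $p$ and contributes $H^{-2}$.

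A fork as in Lemma 2(a) also determines $D$ colors and hence the instance, which contributes $1/N$. For a fork as in Lemma 2(b), the sequence $1,\dots,m$ starts and ends in $P_0$. It then changes part at least three times, which contributes a further $1/H$.

**Counting.** Let $Z$ be the number of product gates. By Lemma 2, every parse tree contains a wide gate or forks of both kinds. Two union bounds give

$$1\le Z\max\Big\{B^{-D},\ \frac m{NJK^2H^2}\Big\},\qquad 1\le Z\max\Big\{B^{-D},\ \frac m{JK^2H^3}\Big\}.$$

These imply the theorem. □

### C.2 Proof of Theorem 1

*Proof.* Take $N=1$ and $J=\lfloor g/B^8\rfloor$. Let $K$ be the largest power of $B$ with $mK+3\le n$, so $K\ge n/B^2$. Put $\pi=n-2-m-\sigma^*\ge1$.

**Grammar.** Begin the right side of each rule of Appendix B.3 with a token $a_\rho$. For a vertex rule, $\rho$ is its type. For a padding rule, $\rho$ is the rule itself. With a further token $a_\tau$ for each tag, add

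$$S\to a_\tau\,\xi_1^\tau\,E_\pi\,\mathsf{eos}\qquad(\tau\in\mathcal J),$$

and remove unreachable symbols. The alternatives of each nonterminal begin with distinct tokens, so the grammar is LL(1). After binarization it has $O(JB^7)\le g$ rules. Its words have length $2+m+\sigma+\pi$, which equals $n$ exactly when $\sigma=\sigma^*$.

**HMM.** Suppose first that $h\ge B^8$. Use a start state that emits a uniform $a_\tau$, a state $(\rho,z)$ emitting $a_\rho$ for each $\rho$ and $z\in[H]$, and a sink emitting $\mathsf{eos}$. These are at most $B^8H\le h$ states. The start state moves to each $(\rho,0)$ with probability $\delta$. If $\rho$ is a type, $(\rho,z)$ moves to each $(\rho',z')$ with probability $\delta y_{\rho,z,z'}$. If $\rho$ is a padding rule, it moves to each $(\rho',z)$ with probability $\delta$. All remaining probability goes to the sink.

If $h<B^8$, then $H=1$ and we use one reachable state. It emits $a_\rho$ with probability $\delta y_{\rho,0,0}$ for each type $\rho$, every other token except $\mathsf{eos}$ with probability $\delta$, and $\mathsf{eos}$ otherwise.

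In both cases $p(x_{0:n}\in\mathsf L(G))$ has leading coefficient proportional to $F_1$. A length-$n$ prefix that is not a complete word contains no $\mathsf{eos}$, so it has one more factor $\delta$. Thus $p(x_{0:n}\in\mathsf{PL}(G))$ has the same leading coefficient. Lemma 3, with $x$ empty, gives at least

$$\frac{JK^2H^3}m\ge\frac{n^2h^3g}{16mB^{36}}\ge\frac{n^2h^3g}{M^\eta}$$

product gates. □

### C.3 Proof of Theorem 2

*Proof.* Add two *unwinding* states to the bracket HMM, emitting the two closing brackets. From the last state of the end chain, and from either unwinding state, move to each unwinding state with probability $\delta^2$. The remaining probability goes to the sink.

Let $\theta=(n-w-3)\bmod\Lambda$. This number is even, so the filler of the end chain is balanced. Choose $\pi_i$ such that

$$\Lambda(m+\sigma^*+L+\pi_i)=n-w-\theta-3-(2i-1)I.\tag{6}$$

The right side is a multiple of $\Lambda$ between $n/2-3\Lambda$ and $n$. Since $m+\sigma^*\le mK$, Equation 4 shows that $\pi_i\in[2^L]$.

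A legal path that completes a word must traverse the end chain. It must then close the remaining $1+(i-1)I$ brackets along a unique unwinding path, and finally enter the sink. By (★) and Equation 6, the resulting word has length $n+\Lambda(\sigma-\sigma^*)$. So $s^*_{t_i}(a_i)$ sums over exactly the assignments in $\Omega$, and their paths all have the same order. Its leading coefficient is a positive multiple of $F_i$. Lemma 3 and Equation 5 with $k=n$ give the bound.

For words of at most $n$ tokens, all assignments with $\sigma\le\sigma^*$ contribute. Replace each probability $\delta^2y_{\rho,z,z'}$ by $\delta^{2+3\Lambda(K-\lambda)}y_{\rho,z,z'}$, where $\lambda$ is the length specified by $\rho$. The path of $\omega$ now has order $2\Lambda\sigma+3\Lambda(mK-\sigma)$ plus a term independent of $\omega$. This is smallest exactly when $\sigma=\sigma^*$, so the leading coefficient is unchanged. □

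### C.4 Proof of Theorem 3

*Proof.* In the bracket HMM of Appendix B.4, raise the probability of the last step within the end chain from $\delta^2$ to $\delta$. Let $\theta=(k-w)\bmod\Lambda$, and choose $\pi_i$ such that

$$\Lambda(m+\sigma^*+L+\pi_i)=k-w-\theta.\tag{7}$$

Equation 4 again shows that $\pi_i\in[2^L]$.

The score $s_{t_i}(a_i)$ is the total probability of the legal paths with $k$ states. No legal path closes the first bracket of $x$, so none visits the sink. The last state of the end chain leads only to the sink, and can therefore occur only at the end of a legal path.

Consequently a legal path with $k$ states has order $2k-3$ if it stops at that state, and order $2k-2$ otherwise. By (★) and Equation 7, the paths of order $2k-3$ correspond exactly to $\Omega$. The leading coefficient of $s_{t_i}(a_i)$ is thus a positive multiple of $F_i$. Lemma 3 and Equation 5 finish the proof. □

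### C.5 Proof of Corollary 1

*Proof.* The difference between an output and its target is a rational function over $\mathbb Q$ in the free HMM parameters. It is defined on all HMMs with positive parameters. If it vanishes at an algebraically independent point, it vanishes identically. The circuit then satisfies Definition 2 with $\kappa=1$. □

### C.6 Proof of Theorem 5

We use the Direct-OR theorem of Abboud et al. (2019). Under SETH, for all $\alpha,\eta'>0$ there is a constant $c$ such that the following task cannot be solved in time $O(N^{1+\alpha-\eta'})$. Given $N$ Subset Sum instances, each with at most $c\log N$ numbers and target $O(N^\alpha)$, decide whether at least one has a solution.

*Proof.* Discard numbers that exceed their target, and pad with zeros so that all instances have $\nu=O(\log N)$ numbers. Put

$$L=\lceil2\log_2N\rceil,\qquad k=\lceil N^\alpha\log^4N\rceil,\qquad n=2\lceil N\log^4N\rceil+1.$$

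Use the bracket HMM with $H=2$ and all $y=1$, replacing the vertex rules by the following.

- The rule $U\to\epsilon$ has the transitions of a vertex rule, so it chooses a new $z$.
- For $j<L$, the rule $V_j\to\epsilon$ has a block only for $z=0$, and $V_j\to E_{2^j}$ has a block only for $z=1$. Both have the transitions of padding rules.

The number of states is $h=\operatorname{polylog}N$, and codes of length $w=O(\log\log N)$ suffice.

Encode a number $a$ by $U$ followed by $L$ symbols. The $j$th is $V_j$ if bit $j$ of $a$ is set, and $E_1$ otherwise. Erasing this string takes $L+1$ or $L+1+a$ steps, according to the choice of $z$.

Let $\beta_i$ consist of the encoded numbers of instance $i$, the string $Y_0\cdots Y_{L-1}$ encoding $\pi_i$, up to four copies of $E_1$, and $\#$. The copies make $|\beta_i|$ divisible by 5. Exposing $\#$ takes $|\beta_i|-1+\pi_i+s$ steps, where $s$ is the sum of the chosen subset.

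Form $x$ from $\beta_1,\dots,\beta_N$ as before, now with $I=w|\beta_i|$. For large $N$ we have $NI\le n/4$. Choose $\pi_i$ so that, when $s$ equals the target, $\Lambda$ times the step count equals the right side of Equation 6 for exact scores, or of Equation 7 for window scores. Our choices of $n$ and $k$ ensure $\pi_i\in[2^L]$ for large $N$. Let $\delta$ be a power of two between $2^{-\nu}/(16h)$ and $2^{-\nu}/(8h)$. This gives a valid HMM with $O(\log n)$-bit parameters.

**Exact scores.** With the ending of Appendix C.3, $s^*_{t_i}(a_i)$ is nonzero exactly when instance $i$ has a solution.

**Window scores.** Use the ending of Appendix C.4, and let $c_0$ be the common probability of entering a block from an idle state. If instance $i$ has a solution, then $s_{t_i}(a_i)\ge c_0\delta^{2k-3}$. Otherwise every legal path with $k$ states has probability $c_0\delta^{2k-2}$. Such a path is determined by at most $\nu$ binary choices and its last state, so

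$$s_{t_i}(a_i)\le2^\nu h\,c_0\delta^{2k-2}\le c_0\delta^{2k-3}/8.$$

A factor-2 approximation separates the two cases.

The reduction takes time $N\operatorname{polylog}N$. An algorithm for window scores with running time $nk^{1-\eta}h^{O(1)}$ would solve the Direct-OR task in time $N^{1+\alpha-\alpha\eta}\operatorname{polylog}N$, where we may assume $\eta<1$. This contradicts SETH. For exact scores, take $\alpha=1$. □
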